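# On the Cost of Hidden Regimes in Sampled Control of Regime-Switching Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller samples the continuous component of a regime-switching diffusion every $h$ units of time, holds its action in between, and never sees the regime. We determine how much the missing regime adds to the optimal finite-horizon cost as $h\to0$. The data are bounded and Lipschitz, and both the drift and the switching rates may be controlled. The diffusion matrices are smooth, uniformly elliptic, and distinct at the initial state and at infinity. Elsewhere they may coincide to finite order, on a set that may be singular. Assuming essential uniqueness of the optimal action, we express the leading term through Brownian passage times, and approach it with an explicit recursive policy. The loss is an explicit constant times $h\log(1/h)$ for separated matrices, $h\log^2(1/h)$ for nondegenerate crossings in codimension two, and $(h\log(1/h))^{3/4}$ for nondegenerate crossings along a hypersurface, up to terms of smaller order.

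## 1. Introduction

Policies for regime-switching diffusions are usually functions of the position and the regime. In many applications only the position is recorded. If the volatility depends on the regime, this costs nothing in continuous time, because the quadratic variation reveals the regime [10]. A sampled controller, however, must detect each switch statistically. Detection becomes slow near states at which two volatilities agree, and such states are not exceptional: in dimension one, a transversal crossing of two volatility curves survives every small $C^1$ perturbation.

**Background and related work.** Pradhan and Rathia [14] prove near optimality of structured policies and of discretized models for fully observed regime-switching diffusions. They list partial observation among the open directions. Finite-model approximations of partially observed diffusions are studied in [3]. Control with hidden switching and regime-independent volatility is treated by a change of measure in [6].

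The closest asymptotic result is due to Khasminskii and Zeitouni [9]. They consider an uncontrolled chain with transition probabilities of order $h$, seen through conditionally independent observations with positive Kullback–Leibler divergences. They find the constant in the $h\log(1/h)$ law for the filtering error. Golubev [8] treats quadratic loss, and [13] analyzes sliding-window detectors. In the present problem the divergences depend on a controlled diffusion and can vanish. This changes the order of the error.

Several ideas in the proofs come from earlier work. The detector uses the statistic of Shiryaev and Roberts [17, 15], and the lower bound adapts the change-of-measure argument of Lai [11]. The length scale of Section 4 and its growth estimate follow Fefferman–Phong and Shen [4, 16]. Lemma 3.2 uses an entropy estimate of the type proved in [1].

**Objective of the paper.** We seek the exact leading term of the cost of hiding the regime, over all policies based on the sampled positions.

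**Main contributions.** We assume bounded Lipschitz data and smooth elliptic volatilities with finite-order contact, separated at infinity and at the initial state. We also assume essential uniqueness of the optimal action. These are conditions (A1)–(A4) below.

- **A general asymptotic formula.** Theorem 6.2 gives the loss as $\sum_{i\ne j}\int w_{ij}D^h_{ij}\,dy+o(r_h)$. The weight $w_{ij}$ comes from the fully observed problem, $D^h_{ij}$ is a mean Brownian passage time, and $r_h$ is an explicit scale. If the weights are locally bounded below, the loss has exact order $r_h$. No regularity of the coincidence set is required.
- **Near optimality of a recursive policy.** A detector with a state of fixed finite dimension, combined with the fully observed feedback, comes within any prescribed multiple of $r_h$ of the optimum.
- **Explicit rates and constants.** Theorem 7.1 evaluates the formula. For example, in dimension one with positive volatilities and simple crossings $z$, the loss is
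$$\bigg(\frac{\Gamma(1/4)^2}{3\,\Gamma(3/4)}\sum_{i\neq j}\ \sum_{z:\,\sigma(z,i)=\sigma(z,j)}\frac{w_{ij}(z)\,\sigma(z,i)}{|\sigma'(z,i)-\sigma'(z,j)|^{3/2}}+o(1)\bigg)\Big(h\log\frac1h\Big)^{3/4}.\tag{1.1}$$

To our knowledge, the laws for crossing volatilities are new even for uncontrolled filtering.

**Organization of the paper.** Section 2 describes the model. Sections 3 and 4 contain the basic estimates. Section 5 constructs the policy, and Section 6 proves the lower bound and the main theorem. Section 7 derives the explicit rates.

## 2. Description of the problem

Let $\mathbb U$ be a compact metric space and $\mathbb S=\{1,\dots,N\}$ with $N\ge2$. The state $(X_t,S_t)\in\mathbb R^d\times\mathbb S$ starts from a known point $(x_0,i_0)$ and satisfies
$$dX_t=b(X_t,S_t,U_t)\,dt+\sigma(X_t,S_t)\,dW_t .$$
The regime jumps from $i$ to $j\ne i$ at rate $m_{ij}(X_t,U_t)$, and $m_{ii}=-\sum_{j\ne i}m_{ij}$. Relaxed controls are included by replacing $\mathbb U$ with its space of probability measures. Put
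$$A_i=\sigma\sigma^{\mathsf T}(\cdot,i),\qquad Z_{ij}=\{A_i=A_j\},\qquad Z=\bigcup_{i\ne j}Z_{ij}.$$

### 2.1. Assumptions

**(A1)** *Boundedness and Lipschitz continuity.* The functions $b$, $m_{ij}$, the running cost $c$ and the terminal cost $c_T$ are bounded, continuous, and Lipschitz in the position uniformly in the action.

**(A2)** *Nondegeneracy.* The $d\times d$ matrices $\sigma(\cdot,i)$ and each of their derivatives are bounded, and the $A_i$ are uniformly positive definite.

**(A3)** *Finite-order contact.* For $i\ne j$, the difference $A_i-A_j$ vanishes to infinite order at no point, and $\liminf_{|y|\to\infty}|A_i(y)-A_j(y)|>0$. Moreover, $x_0\notin Z$.

The contact condition is automatic for real-analytic matrices that are separated at infinity.

### 2.2. Cost criterion and policies

The cost is
$$J(U)=\mathbb E\Big[\int_0^Tc(X_t,S_t,U_t)\,dt+c_T(X_T,S_T)\Big].$$
Let $h=T/K$ and $t_k=kh$. Integer subscripts refer to grid times, so $X_k=X_{t_k}$. A *policy* holds on $[t_k,t_{k+1})$ an action $U_k$ measurable with respect to $\mathcal F_k=\sigma(X_l,S_l:l\le k)$. It is *regime-blind* if $U_k$ is a function of $X_0,\dots,X_k$ alone.

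Let $J_h^*$ and $\tilde J_h^*$ be the infima of $J$ over these two classes. Independent randomization would change neither. Write $\operatorname{Reg}_h(U)=J(U)-J_h^*$.

### 2.3. The fully observed problem

Let $P_t$ be the semigroup of $dY=\sigma(Y,i)\,dW$ with $i$ frozen, and set
$$F^\zeta[f](y,i)=b(y,i,\zeta)\cdot\nabla f(y,i)+\sum_jm_{ij}(y,\zeta)f(y,j)+c(y,i,\zeta).$$
The continuous-time value function $V$ is the unique bounded solution with bounded gradient of the Hamilton–Jacobi–Bellman equation
$$V(t)=P_{T-t}c_T+\int_t^TP_{s-t}\min_\zeta F^\zeta[V(s)]\,ds.\tag{2.1}$$
Its gradient is continuous for $t<T$. The *Bellman gap* is
$$\Delta(t,y,i,\zeta)=F^\zeta[V(t)](y,i)-\min_{\zeta'}F^{\zeta'}[V(t)](y,i).$$
Let $\mathcal G$ be the set of $(t,y)$ at which $\Delta(t,y,i,\cdot)$ has exactly one zero for each $i$.

**(A4)** *Essential uniqueness.* For almost every $y$, and for every $y\in Z$, we have $(t,y)\in\mathcal G$ for almost every $t$.

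Fix a measurable zero $v^*(t,y,i)$ of $\Delta$. The state equation has a unique solution under this feedback [7]. Denote its density by $\mu^*(t,y,i)$, and define
$$w_{ij}(y)=\int_0^T\mu^*(t,y,i)\,m_{ij}\big(y,v^*(t,y,i)\big)\,\Delta\big(t,y,j,v^*(t,y,i)\big)\,dt.$$
This is the density of switches $i\to j$ at $y$, weighted by the cost rate of overlooking them.

### 2.4. Problem studied

We study
$$\Pi_h=\tilde J_h^*-J_h^*\ge0 .$$
The information in one sample is measured by
$$I_{ij}(y)=\operatorname{KL}\big(N(0,A_j(y))\,\|\,N(0,A_i(y))\big)\asymp|A_i(y)-A_j(y)|^2 .$$
The *mean delay* is
$$D^h_{ij}(y)=\mathbb E\inf\Big\{s>0:\int_0^sI_{ij}\big(y+\sigma(y,j)W_r\big)\,dr\ge h\log\frac1s\Big\}.\tag{2.2}$$

Put $\lambda=\log(1/h)$ and $\theta=h\lambda$. By (A3) and compactness, we can fix $n$ such that $\max_{|\alpha|\le n}|\partial^\alpha I_{ij}|$ is bounded away from zero for all $i\neq j$. Fix an open ball $\mathcal B\supset Z\cup\{x_0\}$ and set
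$$\rho_{ij}(y)=\min_{|\alpha|\le n}\Big(\frac{\theta}{|\partial^\alpha I_{ij}(y)|}\Big)^{1/(|\alpha|+2)},\qquad \varrho=\max_{i\ne j}\rho_{ij},\qquad r_h=\int_{\mathcal B}\varrho^2\,dy .$$

**Notation.** Assumptions (A1)–(A3) hold throughout, and $h$ is small. The positive constants $C,c_0$ may change from line to line. They do not depend on $h$, the position or the policy. We write $\mathsf H(p,q)=\int(\sqrt p-\sqrt q)^2$. Uniform statements are often proved by taking an arbitrary sequence of positions and histories with $h\to0$, and passing to a subsequence.

## 3. Estimates for the sampled system

By [5, Chapter 9], the transition density $p_j(t,z,y)$ of $P_t$ in regime $j$ and its $z$-gradient are continuous for $t>0$, and
$$p_j(t,z,y)+\sqrt t\,|\nabla_zp_j(t,z,y)|\le C\gamma_t(y-z),\qquad 0<t\le T.\tag{3.1}$$
Here $\gamma_t$ is the centered Gaussian density whose covariance is a fixed multiple of $t\,\mathrm{Id}$.

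**Lemma 3.1.** *Under any adapted control, the state started from $(x,i)$ has a density $\mu$ satisfying*
$$\mu(t,y,j)\le C\gamma_t(y-x),\qquad \mu(t,y,j)\le Ct\,\gamma_t(y-x)\quad(j\ne i).$$
*If controls $U^h$ started from $(x_0,i_0)$ satisfy $\mathbb E\int_0^T\operatorname{dist}(U^h_t,v^*(t,X_t,S_t))\,dt\to0$, then their densities converge to $\mu^*$ locally uniformly on $(0,T]\times\mathbb R^d$. The limit is continuous.*

*Proof.* Itô's formula for $P_{t-s}f$ gives
$$\mu(t,y,j)=\mathbf 1_{\{i=j\}}p_j(t,x,y)+\mathbb E\int_0^t\big[\mathbf 1_{\{S_s=j\}}b\cdot\nabla_zp_j+m_{S_sj}\,p_j\big](t-s,X_s,y)\,ds,\tag{3.2}$$
with the coefficients evaluated along the process. Hence $\bar\mu_t=\sum_j\mu(t,\cdot,j)$ satisfies
$$\bar\mu_t\le C\gamma_t(\cdot-x)+C\int_0^t(t-s)^{-1/2}\,\bar\mu_s*\gamma_{t-s}\,ds .$$
Iteration proves the first bound, since the remainder tends to zero in $L^1$. For $j\ne i$, the function $\mu(t,\cdot,j)$ satisfies the same inequality with source term $Ct\gamma_t$. This proves the second bound.

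The part $s>t-\eta$ of (3.2) is at most $C\sqrt\eta\,\gamma_t(y-x)$. The rest is locally equicontinuous in $(t,y)$, uniformly in the control. Thus the densities are locally equicontinuous. Finally, replacing $U^h$ by $v^*$ in the coefficients of (3.2) costs $o(1)$ in $L^1$, so
$$\|\mu^h_t-\mu^*_t\|_{L^1}\le o(1)+C\int_0^t(t-s)^{-1/2}\|\mu^h_s-\mu^*_s\|_{L^1}\,ds .$$
Gronwall's lemma and equicontinuity complete the proof. ∎

Let $g_i(x,\cdot)$ be the density of $N(x,hA_i(x))$. The *Gaussian chain in regime $i$* has transition density $g_i$ and constant regime $i$. Let $q_i^\zeta(x,\cdot)$ be the subprobability density of $X_h$ on $\{S_h=i\}$, starting from $(x,i)$ under the constant action $\zeta$.

We use the following fact. Suppose two chains have history-dependent probability kernels with $\mathsf H\le e_l\le1$ at step $l$. Then
$$\sum_le_l\le\delta\ \text{ on every path}\quad\Longrightarrow\quad\text{their total variation distance is at most }C\sqrt\delta.\tag{3.3}$$
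Indeed, each one-step Hellinger affinity is at least $e^{-e_l}$. Integrating backward shows that the affinity of the path laws is at least $e^{-\delta}$.

**Lemma 3.2.** *We have $\mathsf H(q_i^\zeta(x,\cdot),g_i(x,\cdot))\le Ch$. Consequently, given $\mathcal F_k$, the next $m$ samples of $(X,S)$ under any policy are within $C\sqrt{mh}$ in total variation of the Gaussian chain in regime $S_k$ started at $X_k$.*

*Proof.* The density $\phi_t$ of $N(x,tA_i(x))$ solves the Fokker–Planck equation with diffusion matrix $A_i(y)$ and drift
$$\hat b(t,y)=\tfrac12\big[\operatorname{div}A_i(y)+(A_i(y)-A_i(x))\nabla\log\phi_t(y)\big].$$
Since $|\hat b|\le C(1+|y-x|^2/t)$, we have $\int|\hat b|^2\phi_t\le C$.

The superposition principle [18, Theorem 2.5] states that a narrowly continuous probability solution, against which the coefficients are integrable, is the marginal flow of a solution of the martingale problem. By Girsanov's theorem, that solution has relative entropy at most $Ch$ on $[0,h]$ with respect to the law of
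$$dY=b(Y,i,\zeta)\,dt+\sigma(Y,i)\,dW,\qquad Y_0=x.$$
The process $Y$ agrees with $X$ unless a switch occurs, which has probability at most $Ch$. Since $\mathsf H$ is bounded both by relative entropy and by $L^1$ distance, the first assertion follows. The second follows from (3.3). ∎

**Lemma 3.3.** *There are a constant $\bar\Delta$ and functions $\Delta_h(k,y,i,\zeta)\in[0,\bar\Delta]$, with a measurable zero $\zeta=v_h(k,y,i)$, such that every policy satisfies*
$$\operatorname{Reg}_h(U)=h\sum_{k<K}\mathbb E\,\Delta_h(k,X_k,S_k,U_k).\tag{3.4}$$
*Moreover, $\Delta_h(k,\cdot)-\Delta(t_k,\cdot)\to0$ uniformly on compact subsets of $[0,T)\times\mathbb R^d\times\mathbb S\times\mathbb U$.*

*Proof.* This is proved in Appendix A. ∎

## 4. The detection scale

### 4.1. Growth and tail estimates

**Lemma 4.1.** *Let $\rho$ be $\varrho$ or one of the $\rho_{ij}$, and let $\kappa=(n+1)/(n+3)$. Then*
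$$c_0\sqrt\theta\le\rho\le C\theta^{1/(n+2)},\qquad \rho(z)\le C\rho(y)\Big(1+\frac{|z-y|}{\rho(y)}\Big)^{\kappa}.$$

*Proof.* The first pair of bounds follows from the definition and the choice of $n$.

Let $\rho=\rho_{ij}$. We have $|\partial^\alpha I_{ij}(z)|\le\theta\rho(z)^{-|\alpha|-2}$ for $|\alpha|\le n$. The derivatives of order $n+1$ are everywhere at most $C\theta\rho(z)^{-n-3}$. With $R=1+|z-y|/\rho(z)$, Taylor's formula gives
$$|\partial^\alpha I_{ij}(y)|\le C\theta\rho(z)^{-|\alpha|-2}R^{n+1}.$$
Thus $\rho(z)\le C\rho(y)R^{(n+1)/2}$. Treating $R\le2$ and $R>2$ separately gives the last bound. Its right side increases with $\rho(y)$, so it also holds for $\varrho$. ∎

In particular $r_h\ge c_0\theta$, while $\varrho^2\le C\theta$ outside any fixed neighborhood of $Z$.

**Lemma 4.2.** *Let $\rho$ be as above, and let $\xi_l$ be the samples of an Itô process with bounded coefficients started at $y$. Let $Y_l\in[0,1]$ be adapted, nonincreasing, and zero for $lh>T+1$. Suppose that, for some $L\ge1$,*
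$$\mathbb E[Y_{l+m}\mid\text{past at }l]\le Y_l/2\qquad\text{whenever } mh\ge L\rho^2(\xi_l).$$
*Then $\mathbb EY_m\le C\exp\big(-c_0(mh/\rho^2(y))^{1/(n+2)}\big)$.*

*Proof.* We may assume $mh=R^2\rho^2(y)\le T+1$ with $R\ge1$. Put $\eta=1/(n+2)$, so that $(1+\eta)\kappa=1-\eta$. The process leaves the ball of radius $R^{1+\eta}\rho(y)$ about $y$ before step $m$ with probability at most $Ce^{-c_0R^{2\eta}}$. On that ball, $\rho\le CR^{1-\eta}\rho(y)$. We can therefore apply the hypothesis on $\lfloor c_0R^{2\eta}\rfloor$ consecutive blocks, as long as the process stays in the ball. ∎

### 4.2. Local limits

Fix $i\ne j$, take points $y_h$ with $h\to0$, and write $\rho=\rho_{ij}(y_h)$. The derivatives of
$$x\mapsto\rho^2\theta^{-1}I_{ij}(y_h+\rho x)$$
of order at most $n$ have maximal modulus $1$ at the origin. Those of order $n+1$ are $O(\rho)$. Along a subsequence, this function therefore converges locally uniformly to a nonzero polynomial $Q\ge0$, and
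$$\lambda^{-1}\log\rho^{-2}\to\beta\in[2/(n+2),1].$$
For $\bar\sigma$ in the closure of the range of $\sigma$, put
$$\Lambda(u)=\int_0^uQ(\bar\sigma W_r)\,dr .$$
The zero set of $Q$ is null, so $\Lambda$ is strictly increasing. Brownian scaling, applied to the terms of $Q$ of top degree, shows that $\Lambda(\infty)=\infty$. The triples $(Q,\bar\sigma,\beta)$ obtained in this way form a compact set $\mathcal T$.

Let $\xi$ be a Gaussian chain from $y_h$, in any regime, whose initial diffusion coefficient tends to $\bar\sigma$. Since $\rho\to0$ and $\rho^2/h\to\infty$, the process $(\xi_{\lfloor u\rho^2/h\rfloor}-y_h)/\rho$ converges in law to $\bar\sigma W$. Hence, as processes,
$$\Lambda_h(u):=\lambda^{-1}\sum_{l<u\rho^2/h}I_{ij}(\xi_l)\ \Longrightarrow\ \Lambda(u).\tag{4.1}$$
The same holds for $\theta^{-1}\int_0^{u\rho^2}I_{ij}(y_h'+\sigma_hW_r)\,dr$ whenever $\sigma_h\to\bar\sigma$ and $y'_h-y_h=o(\rho)$.

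**Lemma 4.3.** *Along such a subsequence, if $\sigma(y_h,j)\to\bar\sigma$ and $y_h'-y_h=O(\sqrt h)$, then*
$$D^h_{ij}(y_h')/\rho^2\to\mathbb E\,\Lambda^{-1}(\beta)\in(0,\infty).$$
*In particular, $D_{ij}^h\asymp\rho_{ij}^2$, and $D^h_{ij}(y')-D^h_{ij}(y)=o(\rho^2_{ij}(y))$ uniformly for $y'-y=O(\sqrt h)$. Furthermore,*
$$\omega(\varepsilon):=\sup_{\mathcal T}\mathbb E\Big[\Lambda^{-1}\big(\beta(1-\varepsilon)^{-2}\big)-\Big(\Lambda^{-1}\big(\beta(1-\varepsilon)\big)\wedge\varepsilon^{-1}\Big)\Big]\longrightarrow0\quad(\varepsilon\downarrow0).$$

*Proof.* There is an $L$ such that
$$\mathbb P\Big(\int_0^{L\rho_{ij}^2(y)}I_{ij}(y+\bar\sigma W_r)\,dr\ge2\theta\Big)\ge\frac12$$
for all $y,\bar\sigma$ and all small $h$. Otherwise a sequence of counterexamples with $L\to\infty$ would contradict $\Lambda(\infty)=\infty$.

Apply Lemma 4.2 to the indicator that the integral has not yet reached $2\theta$, set to zero after time $1$. It shows that the passage times in (2.2), divided by $\rho_{ij}^2$, are uniformly integrable. The same tail bound passes to $\Lambda^{-1}(2)$, uniformly on $\mathcal T$.

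At $s=u\rho^2$ we have $h\log(1/s)/\theta\to\beta$. The rescaled passage times therefore converge in law to $\Lambda^{-1}(\beta)$, and their means converge. For $\varepsilon<1/4$, the expectation defining $\omega$ is continuous on $\mathcal T$, and it decreases to zero as $\varepsilon\downarrow0$. Dini's theorem gives the last assertion. ∎

### 4.3. Sums over switches

Call a sequence $h\to0$ *regular* if the measures $r_h^{-1}\varrho^2dy$ and $r_h^{-1}D^h_{ij}dy$ have vague limits $\nu$ and $\nu_{ij}\le C\nu$. Every sequence has a regular subsequence. Off $Z$, the measure $\nu$ is absolutely continuous. Under (A4), $dt\otimes\nu$ is therefore carried by $\mathcal G$.

Let $\delta^+_{ij}(t,y)$ and $\delta^-_{ij}(t,y)$ be the maximum and minimum of $\Delta(t,y,j,\cdot)$ over the zeros of $\Delta(t,y,i,\cdot)$. They are upper and lower semicontinuous, respectively, and they agree on $\mathcal G$. Under (A4), put
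$$\mathfrak m_{ij}(dt,dy)=\mu^*(t,y,i)\,m_{ij}(y,v^*(t,y,i))\,dt\,\nu_{ij}(dy),\qquad\mathcal K=\sum_{i\ne j}\int\delta^\pm_{ij}\,d\mathfrak m_{ij}.$$

**Lemma 4.4.** *Under every policy, with $S_{-1}=S_0$,*
$$\mathbb E\sum_{k<K}\big(h+\mathbf 1_{\{S_k\ne S_{k-1}\}}\big)\varrho^2(X_k)\le Cr_h.\tag{4.2}$$
*Assume (A4) and take a regular sequence. Then $r_h^{-1}\sum_{i\ne j}\int w_{ij}D^h_{ij}\,dy\to\mathcal K$. If $\operatorname{Reg}_h(U^h)=O(r_h)$ and $\varphi$ is bounded and Lipschitz, then under $U^h$,*
$$r_h^{-1}\,\mathbb E\sum_{k<K}\mathbf 1_{\{S_{k-1}=i,\,S_k=j\}}\,\varphi(t_k,X_k)D^h_{ij}(X_k)\to\int\varphi\,d\mathfrak m_{ij}.\tag{4.3}$$

*Proof.* Lemmas 3.1 and 4.1 give
$$\mathbb E\big[\mathbf 1_{\{S_{k+1}\ne S_k\}}\varrho^2(X_{k+1})\mid\mathcal F_k\big]\le Ch\varrho^2(X_k).$$
Since $x_0\notin Z$, the densities of the $X_k$ are uniformly bounded near $Z$. Elsewhere $\varrho^2\le Cr_h$. This proves (4.2).

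The same bounds show that times near $0$ or $T$, and positions near $x_0$ or infinity, contribute an arbitrarily small multiple of $r_h$ to the expressions in the lemma. The selector $v^*$ is continuous at points of $\mathcal G$. By dominated convergence, $w_{ij}$ is continuous almost everywhere and at every point of $Z$. The first limit follows.

For (4.3), note that on $\{S_k=i\}$,
$$\mathbb P(S_{k+1}=j\mid\mathcal F_k)=hm_{ij}(X_k,U_k)+O(h^{3/2}).$$
By Lemmas 3.1 and 4.3, the expectation in (4.3) thus equals
$$h\sum_k\mathbb E\big[\mathbf 1_{\{S_k=i\}}m_{ij}(X_k,U_k)\varphi(t_k,X_k)D^h_{ij}(X_k)\big]+o(r_h).$$
By (3.4), steps with $\Delta_h\ge\eta$ contribute at most $C\eta^{-1}\sup\varrho^2\operatorname{Reg}_h(U^h)=o(r_h)$. The diameter of $\{\zeta:\Delta(t,y,i,\zeta)\le2\eta\}$ is upper semicontinuous in $(t,y)$ and decreases to zero on $\mathcal G$ as $\eta\downarrow0$. We may therefore replace $U_k$ by $v^*(t_k,X_k,i)$ at a cost of $o(r_h)$.

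Finally, (3.4) implies that $\Delta(t,X_t,S_t,U_t^h)\to0$ in $dt\otimes\mathbb P$-measure. The same diameter argument, with the bound $\mu\le C\gamma$, verifies the hypothesis of Lemma 3.1. The densities converge locally uniformly, and (4.3) follows. ∎

## 5. Near optimality of a detection policy

### 5.1. Construction of the policy

Fix $\varepsilon\in(0,1/4)$. Constants in this section may depend on $\varepsilon$.

For $|z|\le M$, let $f_i(y,z)$ be the $N(0,A_i(y))$ density. For $|z|>M$, let it be the $N(0,A_i(y))$ probability of $\{|\cdot|>M\}$. The censored log-likelihood ratio is
$$\ell_k^{ij}=\log\frac{f_j}{f_i}\Big(X_k,\frac{X_{k+1}-X_k}{\sqrt h}\Big).$$

**Lemma 5.1.** *For $M=M(\varepsilon)$ large, $|\ell^{ij}_k|\le C\sqrt{I_{ij}(X_k)}$. Under the kernel $g_j$, the mean of $\ell_k^{ij}$ is at least $(1-\varepsilon)I_{ij}(X_k)$. The conditional mean of*
$$\exp\big((1-\varepsilon/2)\ell_k^{ij}+c_0I_{ij}(X_k)\big)\tag{5.1}$$
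*is at most $1$ under $g_i$, and at most $e^{Ch}$ in the controlled system on $\{S_k=i\}$.*

*Proof.* The censored log-likelihood is Lipschitz in the covariance matrix. This gives the first bound.

Let $\psi(r)=r\log r-r+1\ge0$. Then $I_{ij}=\int g_i\psi(g_j/g_i)$, and
$$g_i\psi(g_j/g_i)\le\tfrac12\max(g_i,g_j)\log^2(g_j/g_i).$$
Censoring therefore removes at most $CI_{ij}\int_{|z|>M}(1+|z|^2)^2e^{-c_0|z|^2}dz$ of the divergence, with constants independent of $M$. This is at most $\varepsilon I_{ij}$ for large $M$.

Put $a=1-\varepsilon/2$. Under $g_i$ we have $\mathbb Ee^\ell=1$, and $\ell$ is bounded. Hence
$$1-\mathbb Ee^{a\ell}=\mathbb E[1-a+ae^\ell-e^{a\ell}]\ge c_0\,\mathbb E\,\psi(e^\ell)\ge c_0I_{ij}.$$
By Lemma 3.2, passing to the controlled system changes $\mathbb Ee^{a\ell}$ by at most $C\sqrt{hI_{ij}}\le c_0I_{ij}/2+Ch$. ∎

The policy $U^{h,\varepsilon}$ keeps a label, initially $i_0$. When the label is $i$, it applies $v_h(k,X_k,i)$. It alternates between two modes, starting with the first.

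- *Monitoring.* With label $i$, start from $R(j)=0$ for $j\ne i$ and update
$$R_{k+1}(j)=(R_k(j)+h)\exp\big((1-\varepsilon)\ell^{ij}_k\big).$$
When $\sum_jR_k(j)\ge1$, raise an *alarm* and begin identification at step $k$.
- *Identification.* Collect fresh increments until $\sum_lI_{jj'}(X_l)\ge\sqrt\lambda$ for every pair $j\ne j'$. Then choose the label that maximizes their censored likelihood, and restart monitoring.

This policy is regime-blind. Call step $k$ *locked* if the mode is monitoring and the label is $S_k$. Locked steps contribute nothing to (3.4). When convenient, we continue the system beyond $T$ with a fixed action and no cost.

### 5.2. The cost of losing the lock

Let $\Theta_k$ be the time from $t_k$ to the next locked step or to $T$, whichever comes first. Let $\varphi_{ij}$ be Lipschitz, with $\delta^+_{ij}\le\varphi_{ij}\le\bar\Delta$, and equal to $\bar\Delta$ outside a compact subset of $[0,T)\times\mathbb R^d$.

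**Lemma 5.2.** *The following hold uniformly over histories.*

*(a) Given $\mathcal F_k$, the variables $\Theta_k/\varrho^2(X_k)$ are uniformly integrable.*

*(b) If there is an alarm at step $k$, then $\mathbb E[\Theta_k\mid\mathcal F_k]=o(\varrho^2(X_k))$.*

*(c) If the policy is monitoring with label $i$ and $S_k=j\ne i$, the conditional mean of the regret accumulated during $\Theta_k$ is at most*
$$\varphi_{ij}(t_k,X_k)D^h_{ij}(X_k)+\big(\bar\Delta\,\omega(\varepsilon)+o(1)\big)\varrho^2(X_k).$$

*Proof.* Take a sequence with $X_k=y_h$ and $S_k=j$. On time intervals of length $O(\varrho^2(y_h))$, Lemma 3.2 allows us to use the Gaussian chain in regime $j$. We first examine the two modes for that chain.

*Identification.* By (4.1) and the positivity of $\Lambda$, any identification phase ends in time $o_P(\varrho^2)$. A fresh phase selects $j'\ne j$ only if $\sum\ell^{jj'}\ge0$ while $\sum I_{jj'}\ge\sqrt\lambda$. By optional stopping and (5.1), this has probability at most $e^{-c_0\sqrt\lambda}$.

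*Monitoring with label $i\neq j$.* Put $\rho=\rho_{ij}(y_h)$ and $m=\lceil u\rho^2/h\rceil$, and count steps from $k$. If there is no earlier alarm, then for $0<\eta<u$,
$$R_m(j)\ge h\sum_{l<\eta\rho^2/h}\exp\Big((1-\varepsilon)\sum_{l'=l}^{m-1}\ell_{l'}^{ij}\Big).$$
The martingale part of $\sum\ell^{ij}$ has bracket at most $C\sum I_{ij}=O_P(\lambda)$, so it is uniformly $o_P(\lambda)$. Consequently,
$$\lambda^{-1}\log R_m(j)\ge-\beta+(1-\varepsilon)^2\big(\Lambda_h(u)-\Lambda_h(\eta)\big)-o_P(1).$$
Letting $h\to0$ and then $\eta\to0$ gives
$$\limsup\mathbb P(\text{no alarm in the first }m\text{ steps})\le\mathbb P\big(\Lambda^{-1}(\beta(1-\varepsilon)^{-2})\ge u\big).\tag{5.2}$$

These estimates can be applied in succession. Indeed, in time $O_P(\varrho^2(y_h))$ the chain moves by $O_P(\varrho(y_h))$, so $\varrho$ remains $O_P(\varrho(y_h))$ along it.

From any configuration, the lock is regained with probability tending to one after at most three phases: an unfinished identification, a monitoring phase, and a fresh identification. Thus $\Theta_k/\varrho^2(X_k)$ is tight along every sequence. Hence $\mathbb P(\Theta_k>L\varrho^2(X_k)\mid\mathcal F_k)\le1/2$ for some fixed $L$, and Lemma 4.2 proves (a). The identification estimate now gives (b).

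In (c), with probability tending to one, the label remains $i$ until the lock is regained. By Lemma 3.3 and the choice of $\varphi_{ij}$, the regret rate during this time is at most $\varphi_{ij}(t_k,y_h)+o_P(1)$. The duration is the alarm time plus $o_P(\varrho^2)$. Now (5.2), (a) and Lemma 4.3 give (c). ∎

**Theorem 5.1.** *Suppose (A1)–(A3) hold. Then $\operatorname{Reg}_h(U^{h,\varepsilon})\le Cr_h$. If (A4) also holds, then along every regular sequence*
$$\limsup r_h^{-1}\operatorname{Reg}_h(U^{h,\varepsilon})\le\mathcal K+C'\omega(\varepsilon),$$
*where $C'$ does not depend on $\varepsilon$ or on the sequence.*

*Proof.* The lock can be lost only through a switch or an alarm. Let $\mathcal A$ be the set of alarm steps $k<K$ whose predecessor is locked. We claim that
$$\mathbb E\sum_{k\in\mathcal A}\varrho^2(X_k)\le Cr_h.\tag{5.3}$$

For a locked step $l$ with label $i$, let $\tau$ be the next unlocked step, truncated at $K$. Put
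$$\Xi_l=\varrho^2(X_\tau)\sum_{j\ne i}\exp\Big((1-\varepsilon)\sum_{k=l}^{\tau-1}\ell_k^{ij}\Big).$$
Let $p=(1-\varepsilon/2)/(1-\varepsilon)$, with conjugate exponent $p'$. Hölder's inequality and (5.1) give
$$\mathbb E[\Xi_l\mid\mathcal F_l]\le C\sum_{j\neq i}\Big\|\sup_m Y^j_m\,\varrho^2(X_{l+m})\Big\|_{p'},\qquad Y^j_m=\mathbf 1_{\{l+m\le K\}}\exp\Big(-\frac{c_0}p\sum_{k=l}^{l+m-1}I_{ij}(X_k)\Big),$$
where norms are conditional on $\mathcal F_l$.

By Lemma 3.2 and (4.1), $Y^j$ satisfies the hypothesis of Lemma 4.2 with $\rho=\varrho$. On the range $2^s\le mh/\varrho^2(X_l)\le2^{s+1}$, the $L^{2p'}$ norm of $\sup Y_m^j$ therefore decays faster than any power of $2^{-s}$. By Lemma 4.1, the norm of $\sup\varrho^2(X_{l+m})$ over $mh\le2^{s+1}\varrho^2(X_l)$ and $l+m\le K$ is at most $C2^s\varrho^2(X_l)$. Summing over $s\ge0$ gives
$$\mathbb E[\Xi_l\mid\mathcal F_l]\le C\varrho^2(X_l).$$

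Consider a maximal locked stretch $l_0,\dots,\tau-1$ that ends in an alarm. Each $R_{l_0}(j)$ is less than $1$, and it vanishes unless $S_{l_0}\ne S_{l_0-1}$. Expanding the recursion and using $\sum_jR_\tau(j)\ge1$, we obtain
$$\varrho^2(X_\tau)\le\sum_{l=l_0}^{\tau-1}\big(h+\mathbf 1_{\{S_l\ne S_{l-1}\}}\big)\Xi_l .$$
Thus (4.2) implies (5.3).

By Lemma 5.2(b), the unlocked stretches that begin with an alarm cost $o(r_h)$ in total. Every other unlocked stretch begins with a switch and is covered by Lemma 5.2(c). Hence (4.2) gives the first assertion. Under (A4), we may then apply (4.3) to obtain
$$\limsup r_h^{-1}\operatorname{Reg}_h(U^{h,\varepsilon})\le\sum_{i\ne j}\int\varphi_{ij}\,d\mathfrak m_{ij}+C'\omega(\varepsilon).$$
Let $\varphi_{ij}$ decrease to $\delta_{ij}^+$. ∎

## 6. The exact cost of hidden regimes

### 6.1. A change of measure

False alarms are rarer than the approximation error in Lemma 3.2. We therefore need a comparison that retains the true transition densities before a switch.

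Fix $i\ne j$. Take regime-blind policies and observed histories ending at points $y_h$, along a subsequence as in Section 4.2 with $\sigma(y_h,j)\to\bar\sigma$. Put $m=\lceil u\rho_{ij}^2(y_h)/h\rceil$. Let $\mathsf P$ be the subprobability law of the next $m$ positions built from the kernels $q_i^\zeta$, with actions chosen by the policy. Let $\mathsf G$ be their law under the Gaussian chain in regime $j$.

**Lemma 6.1.** *Let $a>0$. If events $E_h$ satisfy $\mathsf P(E_h)\le h^{a-o(1)}$, then $\limsup\mathsf G(E_h)\le\mathbb P(\Lambda(u)\ge a)$.*

*Proof.* Put $s=\lambda^{2/3}$ and $B=e^s=h^{-o(1)}$. For a single step write
$$q=q_i^\zeta,\qquad I=I_{ij},\qquad \ell=\log(g_j/g_i),\qquad L=e^\ell\wedge B.$$
Since $\int g_j\ell^2\le CI$, Chebyshev's inequality and Lemma 3.2 give
$$\int|g_j-g_iL|\le CI/s^2,\qquad\mathsf H(qL,g_iL)\le CBh.$$
Also $\int g_i(L-1)^2\le4B\,\mathsf H(g_i,g_j)\le4BI$. Writing $q-g_i=2\sqrt{g_i}(\sqrt q-\sqrt{g_i})+(\sqrt q-\sqrt{g_i})^2$, we get
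$$\Big|\int(q-g_i)(L-1)\Big|\le C\sqrt{BIh}+CBh .$$
Therefore $\mathsf z=\int qL$ satisfies
$$|\mathsf z-1|+\mathsf H(qL/\mathsf z,\,g_j)\le C\big(I/s^2+Bs^2h\big).\tag{6.1}$$

Let $\mathsf Q$ use the kernel $qL/\mathsf z$ as long as $\sum I$, including the current step, is at most $a\lambda$. Let it use $g_j$ afterward. On every path, the errors (6.1) over the steps of the first kind sum to at most $C(\lambda/s^2+Bs^2mh)$. This tends to zero because $mh\le C\theta^{2/(n+2)}$. By (3.3), $\mathsf Q-\mathsf G\to0$ in total variation.

Fix $\eta>0$. On the event
$$\Omega_h=\Big\{\sum I\le(a-2\eta)\lambda,\ \sum\ell\le(a-\eta)\lambda\Big\}$$
we have $d\mathsf Q/d\mathsf P=\prod L/\mathsf z\le e^{(a-\eta)\lambda+o(1)}$. Thus $\mathsf G(E_h\cap\Omega_h)\to0$.

Under $\mathsf G$, the sum $\sum(\ell-I)$ is a martingale with bracket $O_P(\lambda)$. Hence (4.1) gives $\limsup\mathsf G(\Omega_h^c)\le\mathbb P(\Lambda(u)\ge a-2\eta)$. Let $\eta\downarrow0$. ∎

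### 6.2. The lower bound

**Theorem 6.1.** *Suppose (A1)–(A4) hold. Along every regular sequence, $\liminf\Pi_h/r_h\ge\mathcal K$.*

*Proof.* Choose regime-blind policies with regret $\Pi_h+o(r_h)$. By Theorem 5.1, this is $O(r_h)$. Fix $i\ne j$ and $\varepsilon\in(0,1/4)$, and write $\rho=\rho_{ij}$. Let $\varphi$ be Lipschitz with compact support in $[0,T)\times\mathbb R^d$ and $0\le\varphi\le\delta^-_{ij}$. By compactness, there is an $\eta>0$ such that, on the support of $\varphi$,
$$\Delta(t,y,i,\zeta)\le\eta\quad\Longrightarrow\quad\Delta(t,y,j,\zeta)\ge\varphi(t,y)-\varepsilon.\tag{6.2}$$
Call step $l<K$ a *deviation* if $\Delta_h(l,X_l,i,U_l)\ge\eta$. This depends only on the observed positions.

*Step 1: deviations are unlikely after most histories.* Let $\mathbf X_k=(X_0,\dots,X_k)$. For a history $\mathbf x=(x_0,\dots,x_k)$, define
$$\Phi(\mathbf x)=\sum_{m}\frac1m\,\mathbb E\big[\#\{k\le l<k+m:\ S_l=i,\ l\text{ is a deviation}\}\ \big|\ \mathbf X_k=\mathbf x,\ S_k=i\big].$$
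Here $m$ runs over the powers of two not exceeding $K$. The expectation is defined for every $\mathbf x$ by the policy and the transition kernels. By (3.4),
$$h\sum_k\mathbb E[\mathbf 1_{\{S_k=i\}}\Phi(\mathbf X_k)]\le C\lambda r_h/\eta.$$
Call $\mathbf x$ *bad* if $\Phi(\mathbf x)>\rho(x_k)^{2-2\varepsilon}$. Then
$$h\sum_k\mathbb E\big[\mathbf 1_{\{S_k=i,\ \mathbf X_k\text{ bad}\}}\rho^2(X_k)\big]\le C\eta^{-1}\lambda r_h\sup\rho^{2\varepsilon}=o(r_h).\tag{6.3}$$

*Step 2: bad histories are also negligible at switches.* Condition on $\mathcal F_{k-1}$, with $(X_{k-1},S_{k-1})=(y,i)$ and action $\zeta$. Let $E$ be the set of $z$ for which $(\mathbf X_{k-1},z)$ is bad.

For $|z-y|\le L\sqrt h$ we have $\gamma_h(z-y)\le C_Lg_i(y,z)$. Lemmas 3.1, 3.2 and 4.1 therefore bound the conditional mean of $\mathbf 1_{\{S_k=j,\,X_k\in E\}}\rho^2(X_k)$ by
$$C_Lh\int_E\rho^2(z)\,q_i^\zeta(y,z)\,dz+h\rho^2(y)\big(C_L\sqrt h+Ce^{-c_0L^2}\big).$$
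Sum over $k$, use (6.3) and (4.2), and let first $h\to0$ and then $L\to\infty$. This gives
$$\mathbb E\sum_k\mathbf 1_{\{S_{k-1}=i,\,S_k=j,\ \mathbf X_k\text{ bad}\}}\rho^2(X_k)=o(r_h).\tag{6.4}$$

*Step 3: the cost of one switch.* Suppose that $S_k=j$ and $\mathbf X_k$ is not bad. Let $\mathcal C_k$ be the regret accumulated from step $k$ until the sampled regime next changes or the horizon is reached. We claim that, uniformly,
$$\mathbb E[\mathcal C_k\mid\mathcal F_k]\ge\varphi(t_k,X_k)D^h_{ij}(X_k)-\big(C\varepsilon+C\omega(\varepsilon)+o(1)\big)\rho^2(X_k),\tag{6.5}$$
with $C$ independent of $\varepsilon$.

It suffices to consider sequences for which $(t_k,X_k)$ converges in the support of $\varphi$ and the limits of Section 4.2 exist. Write $\rho$ for $\rho(X_k)$. Let $E_h(u)$ be the event that the next $m=\lceil u\rho^2/h\rceil$ steps contain more than $\varepsilon\rho^2/h$ deviations.

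Use the term of $\Phi$ whose index lies in $[m,2m)$. Markov's inequality gives
$$\mathsf P(E_h(u))\le C_{u,\varepsilon}\,\rho^{2-2\varepsilon}=h^{(1-\varepsilon)\beta+o(1)}.$$
By Lemmas 6.1 and 3.2,
$$\liminf\mathbb P\big(E_h(u)^c\mid\mathcal F_k\big)\ge\mathbb P\big(\Lambda(u)<(1-\varepsilon)\beta\big).$$
Integrate over $0<u<1/\varepsilon$ and apply Fatou's lemma. During the next $\rho^2/\varepsilon$ units of time, the expected time spent without deviating is at least
$$\rho^2\Big(\mathbb E\big[\Lambda^{-1}((1-\varepsilon)\beta)\wedge\varepsilon^{-1}\big]-\varepsilon-o(1)\Big).$$
With probability tending to one, the regime remains $j$ throughout this interval. By (6.2) and Lemma 3.3, each step that is not a deviation then has regret rate at least $\varphi(t_k,X_k)-\varepsilon-o_P(1)$. Lemma 4.3 now gives (6.5).

*Step 4: summation.* The quantities $\mathcal C_k$ attached to different switches use disjoint terms of (3.4). Sum (6.5) over all switches and pairs, with one function $\varphi_{ij}$ for each pair. By (6.4), (4.2) and (4.3),
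$$\liminf\Pi_h/r_h\ge\sum_{i\ne j}\int\varphi_{ij}\,d\mathfrak m_{ij}-C\varepsilon-C\omega(\varepsilon).$$
Let $\varepsilon\downarrow0$, and then let $\varphi_{ij}$ increase to $\delta^-_{ij}$. ∎

We can now state the main result.

**Theorem 6.2.** *Suppose (A1)–(A3) hold. Then $0\le\Pi_h\le Cr_h$. If (A4) also holds, then*
$$\boxed{\ \Pi_h=\sum_{i\ne j}\int_{\mathbb R^d}w_{ij}(y)\,D^h_{ij}(y)\,dy+o(r_h)\ }$$
*and*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{h\to0}\ \frac{J(U^{h,\varepsilon})-\tilde J_h^*}{r_h}=0 .$$
*If, in addition, every $w_{ij}$ is bounded away from zero on $\mathcal B$, then $\Pi_h\asymp r_h$, and the ratio of $\Pi_h$ to the sum above tends to one.*

*Proof.* The bound follows from Theorem 5.1. Under (A4), Theorems 5.1 and 6.1 give $\Pi_h/r_h\to\mathcal K$ along each regular sequence. By Lemma 4.4, the sum divided by $r_h$ has the same limit. Every sequence has a regular subsequence, so the formula holds. The same argument bounds the inner upper limit by $C'\omega(\varepsilon)$. The last assertion follows from $D^h_{ij}\asymp\rho^2_{ij}$. ∎

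## 7. Application: explicit rates

For a one-dimensional Brownian motion $W$ and an integer $p\ge1$, define
$$\mathfrak a_p=\int_{\mathbb R}\mathbb E\inf\Big\{u:\int_0^u(s+W_r)^{2p}\,dr=1\Big\}\,ds .$$
In (b) and (c) below, some of the sets $Z_{ij}$ may be empty.

**Theorem 7.1.** *Suppose (A1)–(A4) hold.*

*(a) If every $1/I_{ij}$ is locally integrable, in particular if $Z=\emptyset$, then*
$$\frac{\Pi_h}{h\log(1/h)}\to\sum_{i\ne j}\int\frac{w_{ij}}{I_{ij}}\,dy .$$

*(b) Let each $Z_{ij}$ be a compact smooth hypersurface with unit normal $\mathbf n$. Suppose $I_{ij}(z+s\mathbf n)=\chi_{ij}(z)s^{2p}+O(|s|^{2p+1})$ with $\chi_{ij}>0$, and put $\varsigma=(\mathbf n\cdot A_j\mathbf n)^{1/2}$. Then*
$$\frac{\Pi_h}{(h\log(1/h))^{3/(2p+2)}}\to\mathfrak a_p\sum_{i\ne j}\int_{Z_{ij}}\frac{w_{ij}\,\varsigma}{\big((p+1)\chi_{ij}\varsigma^{2p}\big)^{3/(2p+2)}}\,d\mathcal H^{d-1}.$$
*Here $\mathfrak a_p<\infty$ and $\mathfrak a_1=\Gamma(1/4)^2/(2^{5/4}\Gamma(7/4))$.*

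*(c) Let each $Z_{ij}$ be a compact smooth submanifold of codimension two. Suppose $I_{ij}(z+x)=x\cdot H_{ij}(z)x+O(|x|^3)$ for $x$ in the normal plane, with $H_{ij}$ positive definite on that plane. Then*
$$\frac{\Pi_h}{h\log^2(1/h)}\to\frac{3\pi}8\sum_{i\ne j}\int_{Z_{ij}}\frac{w_{ij}}{\sqrt{\det H_{ij}}}\,d\mathcal H^{d-2}.$$

*Proof.* We use Theorem 6.2 and the bounds $D^h_{ij}\le C\rho_{ij}^2\le C\theta/I_{ij}$. Recall that $w_{ij}$ is integrable, bounded near $Z$, and continuous at points of $Z$.

(a) Here $r_h=O(\theta)$. At a fixed $y\notin Z$ we have $\rho_{ij}^2=\theta/I_{ij}$ for small $h$, with $Q\equiv1$ and $\beta=1$. Thus $D_{ij}^h/\theta\to1/I_{ij}$, and dominated convergence applies.

(b) Put $e=\theta^{1/(2p+2)}$. In a tubular neighborhood of $Z_{ij}$,
$$\rho^2_{ij}(z+es\mathbf n)\le Ce^2\min(1,|s|^{-2p}).$$
Hence $r_h=O(e^3)$, and the complement of the tube contributes $O(\theta)=o(e^3)$.

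For fixed $z$ and $s$ we have $\rho_{ij}(z+es\mathbf n)\asymp e$, so $\beta=1/(p+1)$. Moreover,
$$e^2\theta^{-1}I_{ij}(z+es\mathbf n+ex)\to\chi_{ij}(z)(s+x\cdot\mathbf n)^{2p}.$$
Lemma 4.3 gives
$$e^{-2}D^h_{ij}(z+es\mathbf n)\to\mathbb E\inf\Big\{u:\chi_{ij}\int_0^u(s+\varsigma W_r)^{2p}dr=\frac1{p+1}\Big\}.$$
By Brownian scaling, replacing the level $1$ by $a$ in the definition of $\mathfrak a_p$ multiplies it by $a^{3/(2p+2)}$. Dominated convergence now proves the limit and the finiteness of $\mathfrak a_p$.

For $p=1$, use the Cameron–Martin formula [2],
$$\mathbb E\exp\Big(-\frac12\int_0^u(s+W_r)^2dr\Big)=(\cosh u)^{-1/2}e^{-s^2\tanh(u)/2}.$$
Its integral over $s\in\mathbb R$ and $u>0$ equals $\int_0^\infty e^{-a/2}\,d(\mathfrak a_1a^{3/4})$. Therefore
$$2^{3/4}\,\Gamma(7/4)\,\mathfrak a_1=\sqrt{2\pi}\int_0^\infty\frac{du}{\sqrt{\sinh u}}=\frac{\Gamma(1/4)^2}{\sqrt2}.$$

(c) In a tube, $\rho_{ij}^2(z+x)\le C\min(\sqrt\theta,\theta/|x|^2)$. Thus $r_h=O(\theta\lambda)$. The region $|x|\le h^{1/4}$ and the complement of the tube contribute $O(\theta)$.

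If $|x|=h^a$ with $0<a<1/4$, then $\rho_{ij}^2=\theta/I_{ij}=o(|x|^2)$ for small $h$. Hence $Q\equiv1$, $\beta=1-2a$, and $D^h_{ij}\sim(1-2a)\theta/I_{ij}$. In polar coordinates, $dx=\lambda|x|^2\,da\,d\phi$. The angular integral of $|x|^2/(x\cdot H_{ij}x)$ is $2\pi/\sqrt{\det H_{ij}}$, and $\int_0^{1/4}(1-2a)\,da=3/16$. Dominated convergence completes the proof. ∎

At a simple crossing in dimension one, $\chi_{ij}\varsigma^2=(\sigma'(z,i)-\sigma'(z,j))^2$. Part (b) then becomes (1.1).

**Remark 7.1.** The constants are positive unless the weights vanish almost everywhere on the sets of integration. For example, take
$$\mathbb U=\mathbb S=\{1,2\},\quad b=0,\quad m_{12}=m_{21}=1,\quad c=\mathbf 1_{\{\zeta\ne i\}},\quad c_T=0,$$
with $d=1$, $\sigma(y,1)=2$, $\sigma(y,2)=2+\tanh y$ and $x_0\ne0$. This is a pure filtering problem. Here $w_{12}(0)+w_{21}(0)$ is the expected occupation density of $X$ at $0$, which is positive. A single crossing thus raises the optimal error to the order $(h\log(1/h))^{3/4}$.

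For convex problems, the same laws describe the entire error relative to continuous-time control.

**Corollary 7.1.** *Suppose (A1)–(A3) hold, $\mathbb U$ is a compact convex subset of a Euclidean space, and $b,m_{ij}$ are affine in $\zeta$. Let $c$ be uniformly strongly convex in $\zeta$, with $\nabla_\zeta c$ uniformly Lipschitz in the position, and let $c_T\in C^3_b$. Then (A4) holds, and Theorems 6.2 and 7.1 remain true with $\tilde J_h^*-V(0,x_0,i_0)$ in place of $\Pi_h$.*

*Proof.* Strong convexity gives (A4). By the parabolic Schauder estimates [12], $V\in C^{1+\alpha/2,2+\alpha}$ for some $\alpha>0$, with bounded norm. So $V$ and $\nabla V$ are Lipschitz in space and $\tfrac12$-Hölder in time.

Put $\zeta=v^*(t,y,i)$ and $\zeta'=v^*(t',y',i)$. Then
$$c_0|\zeta-\zeta'|^2\le\Delta(t,y,i,\zeta')+\Delta(t',y',i,\zeta)\le C\big(|y-y'|+|t-t'|^{1/2}\big)|\zeta-\zeta'|.$$
Hence $\Delta(t,y,i,\zeta')\le C(|y-y'|^2+|t-t'|)$. By Itô's formula,
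$$J(U)-V(0,x_0,i_0)=\mathbb E\int_0^T\Delta(t,X_t,S_t,U_t)\,dt.$$
Take $U_k=v^*(t_k,X_k,S_k)$. A switch within one step has probability $O(h)$, so $0\le J_h^*-V(0,x_0,i_0)\le Ch=o(r_h)$. ∎

## 8. Conclusion

Under (A1)–(A4), the leading cost of a hidden regime separates into two factors. The fully observed control problem supplies the weights $w_{ij}$, and the contact between the volatilities determines the delays $D^h_{ij}$. When these weights are locally bounded below, the integral $r_h$ gives the exact order of the loss directly from the coefficients.

The results do not cover contact of infinite order, controlled or degenerate volatility, or infinite-horizon criteria. Without (A4), only the upper bound $\Pi_h\le Cr_h$ is proved.

## Appendix A

*Proof of Lemma 3.3.* Let $P^\zeta_s$ be the semigroup of $(X,S)$ under the constant action $\zeta$, and put $\|f\|_L=\|f\|_\infty+\operatorname{Lip}f$. By (3.1) and iteration of Duhamel's formula,
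$$\|P_sf\|_L\le C\|f\|_L,\qquad\|P_sf\|_L+\|P^\zeta_sf\|_L\le Cs^{-1/2}\|f\|_\infty .$$

Let $V_h(t_k)$ be the value function of the sampled problem with observed regime. Set
$$G_k^\zeta=\frac1h\int_0^hP^\zeta_sF^\zeta[P_{h-s}V_h(t_{k+1})]\,ds,\qquad G_k=\min_\zeta G^\zeta_k .$$
By Itô's formula, the one-step cost of $\zeta$ plus its continuation value is $P_hV_h(t_{k+1})+hG_k^\zeta$. The function $G_k^\zeta$ is continuous in $(y,\zeta)$, by the bounds above and the $L^1$ stability argument for (3.2). Hence $\Delta_h=G^\zeta_k-G_k$ has a measurable zero. Dynamic programming gives (3.4) and
$$V_h(t_k)=P_{T-t_k}c_T+h\sum_{l\ge k}P_{t_l-t_k}G_l .\tag{A.1}$$

With $u_k=1+\|V_h(t_k)\|_L$, we have $\|G^\zeta_k\|_\infty+\sqrt h\,\|G^\zeta_k\|_L\le Cu_{k+1}$. Therefore
$$u_k\le C+Ch\sum_{l\ge k}(t_{l+1}-t_k)^{-1/2}u_{l+1}.$$
The discrete Gronwall lemma bounds $u_k$, and hence $\Delta_h$, uniformly.

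Define
$$\hat V_h(t)=P_{T-t}c_T+h\sum_{t_l\ge t+h}P_{t_l-t}G_l.$$
Then $\|V_h(t_k)-\hat V_h(t_k)\|_L\le C\sqrt h$. The terms with $t_l-t\le\eta$ contribute at most $C\sqrt\eta$ to $\hat V_h$ and to its gradient. By (3.1) and the continuity of the kernels, the remaining terms are locally equicontinuous, up to errors that vanish with $h$. Along a subsequence, $(\hat V_h,\nabla\hat V_h)$ therefore converges locally uniformly on $[0,T)\times\mathbb R^d$ to a bounded continuous pair $(\hat V,\nabla\hat V)$.

The semigroup $P_s$ preserves affine functions. For $f\in C^1_b$, this gives
$$\nabla P_sf(y)-\nabla f(y)=\int\nabla_yp_i(s,y,z)\big[f(z)-f(y)-\nabla f(y)\cdot(z-y)\big]\,dz .$$
Together with (3.1), it shows that $P_sV_h(t_{k+1})-\hat V(t_k)$ and its gradient tend to zero locally uniformly, uniformly in $s\le h$. Consequently $G_k^\zeta-F^\zeta[\hat V(t_k)]\to0$ locally uniformly.

Passing to the limit in (A.1) shows that $\hat V$ solves (2.1). That equation has only one solution bounded in $\|\cdot\|_L$, by Gronwall's lemma. Thus $\hat V=V$, and the convergence of $\Delta_h$ follows. ∎
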